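# Single source unsplittable flows can require exponentially many bound preserving augmentations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x$ be a single source flow in an acyclic digraph with $n$ nodes and $k$ commodities. Morell and Skutella (Math Program 192:477–496, 2022) showed that any unsplittable flow $y$ can be repaired, one commodity at a time, until $y_a\le x_a+d_{\max}$ on all arcs. They use *upper bound preserving* augmentation steps for this purpose, and *lower bound preserving* steps to reach $y_a\ge x_a-d_{\max}$. They conjectured that, in both cases, a sequence of polynomial length always exists. We disprove both conjectures. For any two demand values whose ratio lies strictly between 1 and 2, we construct planar instances with only these demands in which every successful sequence has length $2^{\Omega(n)}$. We also identify cases in which short sequences exist. If the demands take $q$ distinct values, each dividing the next, then $k(kn)^q$ upper bound preserving steps suffice. For such demands, an exponent linear in $q$ is unavoidable for either kind of step. If all demands are equal, both conjectures hold.

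**Keywords** Network flow · Unsplittable flow · Flow augmentation · Local search · Lower bound

**Mathematics Subject Classification** 90C27 · 90C35

## 1 Introduction

Augmentation algorithms for network flows are often slow if their steps are chosen carelessly and fast if they are chosen well. It is therefore natural to expect that a finite augmentation procedure can be made polynomial by a good selection rule. We show that this fails for the two procedures that Morell and Skutella [11] introduced for unsplittable flows.

### 1.1 Problem setting and notation

We are given an acyclic digraph $D=(V,A)$ with $n$ nodes, a source $s$, and $k$ commodities. Commodity $i$ has a destination $t_i\ne s$ and a demand $d_i>0$. The largest demand is $d_{\max}$. A *flow* is a vector $x\in\mathbb R^A_{\ge0}$ that sends $d_i$ units from $s$ to $t_i$ for every $i$. An *unsplittable flow* $y$ consists of one $s$-$t_i$-path $P_i$ per commodity, and $y_a$ is the total demand of the commodities whose path contains arc $a$.

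For a fixed flow $x$, we are interested in unsplittable flows with

$$y_a\le x_a+d_{\max}\qquad\text{for all }a\in A, \tag{1}$$

and in unsplittable flows with

$$y_a\ge x_a-d_{\max}\qquad\text{for all }a\in A. \tag{2}$$

### 1.2 Bound preserving augmentation

A *rerouting* picks a commodity $i$, a node $v$ on $P_i$, and an $s$-$v$-path $Q$, and replaces the initial segment $P_i|_{[s,v]}$ by $Q$. Following [11], a rerouting is

- an *upper bound preserving (UBP) step* if $y_a\le x_a$ for all $a\in Q$;
- a *lower bound preserving (LBP) step* if $y_a\ge x_a$ for all $a\in P_i|_{[s,v]}$.

Both tests refer to the unsplittable flow $y$ before the step.

**Theorem 1** (Morell and Skutella [11]) *Starting from any unsplittable flow, some finite sequence of UBP steps reaches (1), and some finite sequence of LBP steps reaches (2).*

Their analysis bounds the number of UBP steps by $O((k+2)^{n-1})$. In [11, Sect. 5] they conjecture that polynomially many UBP steps always suffice, and they make the same conjecture for LBP steps. We call these the *UBP conjecture* and the *LBP conjecture*. Both ask only that a short sequence exists, not that it can be found efficiently.

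### 1.3 Related literature

Single source unsplittable flows go back to Kleinberg [8]. Dinitz, Garg, and Goemans [4] compute an unsplittable flow with (1) in polynomial time. Rohwedder and Svensson observed that a variant of that algorithm achieves (2); see [3]. Both algorithms pass through fractional flows, so they do not bound the length of the sequences in Theorem 1.

Most later work concerns costs, or imposes (1) and (2) together. Both bounds can be met simultaneously in planar digraphs [13] and when the demands divide one another [11], but not in general [2]. Goemans' cost-preserving version of (1) was refuted by Rybin; see the account in [6]. Kumar and Swamy [10] preserve cost with two-sided error $O(\log k)\,d_{\max}$. To our knowledge, the two augmentation conjectures have remained open.

Step-by-step rerouting under hard capacities is studied in a different model in [1]. Exponentially long rerouting sequences are known for shortest paths [7]. Our constructions share with the latter, and with the classical Chinese rings puzzle, the idea that a move at one level forces several moves at the next. In our setting the obstacles cannot be placed at will, since they must all come from a single flow $x$.

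### 1.4 Contribution and outline

Our main result, proved in Sect. 2, refutes both conjectures with one family of instances. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 2** *Let $S<L<2S$ be positive reals and let $m\ge1$. There is a planar instance with $k=2m+4$ commodities, $n=3k+1$ nodes, and all demands in $\{S,L\}$, together with a flow $x$ and an unsplittable flow $y$, that has the following property. Every sequence of UBP and LBP steps that starts at $y$ and reaches (1) or (2) has more than $F_m$ steps.*

Thus $2^{\Omega(n)}$ steps can be necessary when the demands are 2 and 3, and also when they are arbitrarily close to each other. This matches the upper bound for UBP steps in [11] up to a logarithmic factor in the exponent. The digraph is the one that models scheduling on two machines in [11, Appendix B]. The lower bound persists if the tests and the target are relaxed.

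**Corollary 1** *Fix $C\ge1$ and $0\le\sigma<1/2$. There are instances with demands in $\{2,3\}$ that require $2^{\Omega(n)}$ steps even if the two tests are weakened to $y_a\le x_a+\sigma$ and $y_a\ge x_a-\sigma$, and $d_{\max}$ is replaced by $C\,d_{\max}$ in (1) and (2).*

In Sect. 3 we consider *divisible* demands, meaning that of any two demands one is an integer multiple of the other. Here the number of distinct values governs the length of UBP sequences.

**Theorem 3** *If the demands are divisible and take $q$ distinct values, then (1) can be reached from any unsplittable flow by at most $k(kn)^q$ UBP steps. For fixed $q$, such a sequence can be computed in polynomial time.*

**Theorem 4** *For all integers $p,q\ge2$ there is an instance with $k=p(q-1)+3$ commodities, at most $3k$ nodes, and divisible demands with $q$ distinct values, in which, for suitable $x$ and $y$, reaching (1) takes at least $p^{q-1}$ UBP steps. The same holds for (2) and LBP steps.*

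Finally, Sect. 4 treats LBP steps for a single demand value.

**Theorem 5** *If all demands are equal, then (2) can be reached from any unsplittable flow by at most $kn^2$ LBP steps.*

By Theorems 3 and 5, a counterexample to either conjecture needs at least two demand values, as in Theorem 2. Section 5 lists the cases that remain open.

### 1.5 Preliminaries

As in [11], every node is assumed to lie on some $s$-$t_i$-path. For $X\subseteq V$, we write $\delta^{\rm out}(X)$ and $\delta^{\rm in}(X)$ for the sets of arcs leaving and entering $X$. For a vector $c\in\mathbb R^A$ and $B\subseteq A$, let $c(B):=\sum_{a\in B}c_a$. For a set $I$ of commodities, $d_I(X)$ is the total demand of those $i\in I$ with $t_i\in X$. We omit the subscript if $I$ contains all commodities. Given a sequence of steps, *time $\tau$* refers to the unsplittable flow after $\tau$ steps.

## 2 An exponential lower bound for two demand values

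### 2.1 Ladders

The *ladder* for $k$ commodities has the nodes $s$ and $u_j,v_j,t_j$ for $j=1,\dots,k$. With $u_{k+1}:=v_{k+1}:=s$, its arcs are

$$(u_{j+1},u_j),\quad (v_{j+1},v_j),\quad (u_j,t_j),\quad (v_j,t_j)\qquad\text{for }j=1,\dots,k.$$

The nodes $u_j$ form the *upper rail* and the nodes $v_j$ the *lower rail*; see Fig. 1.

```
    +--> u4 ---> u3 ---> u2 ---> u1
    |    ↓       ↓       ↓       ↓
    s    t4      t3      t2      t1
    |    ↑       ↑       ↑       ↑
    +--> v4 ---> v3 ---> v2 ---> v1
```

**Fig. 1** The ladder for four commodities. Commodity 1 travels farthest

Each commodity has exactly two paths. We encode an unsplittable flow by $b\in\{0,1\}^k$, where $b_j=1$ if commodity $j$ uses the upper rail. Let $\alpha_j$ be the value of $x$ on $(u_j,t_j)$, and put

$$e_j:=\sum_{i\le j}(d_ib_i-\alpha_i)\qquad\text{for }j=0,\dots,k.$$

Then $y_a-x_a$ equals $e_j$ on arc $(u_{j+1},u_j)$ and $-e_j$ on arc $(v_{j+1},v_j)$.

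**Lemma 1** *In a ladder, a UBP or LBP step that changes $y$ flips a single bit $b_j$.*

*(a) A flip from 0 to 1 requires $e_j,\dots,e_k\le0$ and increases each of these values by $d_j$.*

*(b) A flip from 1 to 0 requires $e_j,\dots,e_k\ge0$ and decreases each of these values by $d_j$.*

*In particular, once $|e_i|\le d_{\max}$ holds, it holds at all later times.*

*Proof* There is only one path from $s$ to any rail node. A step that changes $y$ therefore takes place at some $t_j$ and moves commodity $j$ to the other rail. Suppose that it moves to the upper rail. The UBP test on the new path gives $e_i\le0$ for all $i\ge j$. The LBP test on the old path gives $-e_i\ge0$ for all $i\ge j$, which is the same condition. This proves (a), and (b) is symmetric. The last claim holds because only nonpositive values increase and only nonnegative values decrease. □

It is convenient to define instances by the initial values of the $e_j$. Any sequence $e_0=0,e_1,\dots,e_k$ with $0<|e_j-e_{j-1}|<d_j$ arises from a pair $x,y$. Indeed, set $b_j=1$ if $e_j>e_{j-1}$ and $b_j=0$ otherwise, and let $\alpha_j:=d_jb_j-(e_j-e_{j-1})\in(0,d_j)$.

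### 2.2 The instance

Let $\eta:=(L-S)/2$. Since $S<L<2S$, we have

$$0<\eta<S/2\qquad\text{and}\qquad \eta+S\equiv-\eta\pmod L. \tag{3}$$

Take the ladder for $k=2m+4$ commodities. Commodities 1 and 2 have demand $L$, and initially $e_1=L/2$ and $e_2=L+\eta/2$. The remaining commodities form *gates* $g=0,\dots,m$. Gate $g$ consists of the *large* commodity $2g+3$, with demand $L$, and the *small* commodity $2g+4$, with demand $S$. The initial values are as follows.

| gate | $e_{2g+3}$ | $e_{2g+4}$ | resulting $b_{2g+4}$ |
|---|---|---|---|
| $g=0$ | $\eta$ | $\eta-S/2$ | 0 |
| $g$ odd | $\eta$ | $\eta+S/2$ | 1 |
| $g\ge2$ even | $-\eta$ | $-\eta-S/2$ | 0 |

For each small commodity, $|e_j-e_{j-1}|=S/2$ and hence $\alpha_j=S/2$. For the other commodities, $|e_j-e_{j-1}|$ is one of $L/2$, $(L+\eta)/2$, $L-\eta/2$, $S/2$, and $L/2+\eta$. All of these lie in $(0,L)$, so $x$ and $y$ are well defined.

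Since $e_2>L=d_{\max}$, both (1) and (2) are violated until commodity 1 or 2 is flipped. Fix a sequence of steps that reaches (1) or (2), and let step $T+1$ be the first such flip. We show that $T\ge F_m$.

### 2.3 Counting the steps

Let $z_g$ be the number of small commodities of gates $0,\dots,g$ that currently use the upper rail, minus the initial value of this number. Put $z_{-1}:=0$. Flipping a commodity of demand $L$ does not change any $e_j$ modulo $L$. Hence, at all times,

$$e_{2g+3}\equiv(\text{initial value of }e_{2g+3})+S\,z_{g-1}\pmod L. \tag{4}$$

We regard $z_{g-1}$ as the input of gate $g$ and $z_g$ as its output. The next lemma says that, for two adjacent input values, a gate $g\ge1$ blocks all commodities behind it until its output has been reset to zero.

**Lemma 2** *Suppose that the next step flips a commodity $j\le2g+2$. Then the current unsplittable flow satisfies the following.*

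*(a) If $g=0$, then $z_0=1$.*

*(b) If $g$ is odd and $z_{g-1}\in\{0,1\}$, then $z_g=0$.*

*(c) If $g\ge2$ is even and $z_{g-1}\in\{-1,0\}$, then $z_g=0$.*

*Proof* Write $e:=e_{2g+3}$, $e':=e_{2g+4}$, and $b':=b_{2g+4}$. Then $e'=e+S/2$ if $b'=1$, and $e'=e-S/2$ if $b'=0$. By Lemma 1, both $e$ and $e'$ lie in $[-L,L]$, and they do not have strictly opposite signs.

Suppose that $e\equiv\eta\pmod L$, so that $e\in\{\eta,\eta-L\}$, and assume $b'=0$. If $e=\eta$, then $e'<0<e$ by (3). If $e=\eta-L$, then $e'<-L$. Both are impossible. Together with the symmetric argument, this gives

$$e\equiv\eta\ \Longrightarrow\ b'=1,\qquad\qquad e\equiv-\eta\ \Longrightarrow\ b'=0. \tag{5}$$

We now combine (3), (4), and (5). Notice that $z_g-z_{g-1}$ equals $b'$ minus its initial value.

For $g=0$ we have $e\equiv\eta$, so $b'=1$ and $z_0=1$.

For odd $g$, the initial value of $b'$ is 1. If $z_{g-1}=0$, then $e\equiv\eta$ and $b'=1$. If $z_{g-1}=1$, then $e\equiv-\eta$ and $b'=0$. In both cases $z_g=0$.

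For even $g\ge2$, the initial value of $b'$ is 0. If $z_{g-1}=0$, then $e\equiv-\eta$ and $b'=0$. If $z_{g-1}=-1$, then $e\equiv\eta$ and $b'=1$. Again $z_g=0$. □

*Proof of Theorem 2* Every step changes $z_g$ by at most one. Among the first $T$ steps, let $N_g^+$ count those that change $z_g$ from 0 to 1, and let $N_g^-$ count those that change it from 0 to $-1$.

At time $T$, Lemma 2 applies to every gate. It yields $z_0=1$ and then, successively, $z_1=\dots=z_m=0$. Thus $N_0^+\ge1$. For $g\ge1$, the value $z_g$ is zero at times 0 and $T$. It therefore changes exactly $N_g^+$ times from 1 to 0, and exactly $N_g^-$ times from $-1$ to 0.

A step that changes $z_{g-1}$ flips a small commodity $j\le2g+2$. Hence Lemma 2 applies to gate $g$ just before the step, and the step changes $z_g$ by the same amount as $z_{g-1}$. For $g=1$ this gives $N_1^+\ge N_0^+\ge1$.

Let $g\ge2$ be even. Each change of $z_{g-1}$ from 0 to 1 or from $-1$ to 0 moves $z_g$ from 0 to 1. Each change of $z_{g-1}$ from 0 to $-1$ moves $z_g$ from 0 to $-1$. Therefore

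$$N_g^+\ge N_{g-1}^++N_{g-1}^-\qquad\text{and}\qquad N_g^-\ge N_{g-1}^-.$$

Let $g\ge3$ be odd. Each change of $z_{g-1}$ from 0 to $-1$ or from 1 to 0 moves $z_g$ from 0 to $-1$. Each change of $z_{g-1}$ from 0 to 1 moves $z_g$ from 0 to 1. Therefore

$$N_g^-\ge N_{g-1}^++N_{g-1}^-\qquad\text{and}\qquad N_g^+\ge N_{g-1}^+.$$

Put $F_0:=0$ and $F_{-1}:=1$. By induction on $g\ge1$, the pair $(N_g^+,N_g^-)$ is componentwise at least $(F_{g-2},F_{g-1})$ for odd $g$, and at least $(F_{g-1},F_{g-2})$ for even $g$. Consequently $T\ge N_m^++N_m^-\ge F_m$. □

*Proof of Corollary 1* Take $S=2$ and $L=3$, so that $\eta=1/2$. Under the weakened tests, a flip of commodity $j$ requires that $e_j,\dots,e_k$ are all at most $\sigma$ (upwards) or all at least $-\sigma$ (downwards). The property $|e_i|\le3+\sigma$ is preserved. In the proof of (5), $e\equiv\eta$ still implies $e\in\{1/2,-5/2\}$. The two cases to be excluded are $(e,e')=(1/2,-1/2)$ and $(e,e')=(-5/2,-7/2)$. As $\sigma<1/2$, the first still blocks the flip and the second is still out of range. So Lemma 2 remains valid.

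Now replace commodities 1 and 2 by $4\lceil C\rceil+1$ commodities of demand $L$. Let their values $e_j$ rise in increments of $L/2$ to $(\lceil C\rceil+1/2)L$ and then fall in the same way to $L/2$. Neither relaxed target is reached before one of these commodities is flipped. Taking the first such flip as step $T+1$, the count above is unchanged. □

## 3 Divisible demands

### 3.1 Short sequences of UBP steps

As in the rounding technique of Kolliopoulos and Stein [9] and Skutella [12], we treat the smallest demand first and use integrality of flows. Here the integral flow serves as a guide. The smallest commodities are moved towards it one by one, and a recursive call on the larger commodities clears a path for each move. For the recursion to work, it must be allowed to end at any node of a given set.

Let $I$ be a set of commodities with given paths, let $y$ be the load that they cause, and let $c\in\mathbb R^A_{\ge0}$. A path is *$c$-free* if $y_a<c_a$ on all its arcs. A *$c$-step* reroutes a commodity of $I$ along a $c$-free path $Q$.

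**Lemma 3** *Suppose that the demands in $I$ are divisible and take $q\ge0$ distinct values. Let $W\subseteq V\setminus\{s\}$ be nonempty, and suppose that*

$$c(\delta^{\rm out}(X))>d_I(V\setminus X)\qquad\text{for all $X$ with }s\in X\subseteq V\setminus W. \tag{6}$$

*Then a sequence of at most $(kn)^q-1$ $c$-steps creates a $c$-free path from $s$ to some node of $W$.*

*Proof* We use induction on $q$. If $q=0$, then $I=\varnothing$ and $y=0$. By (6), the set of nodes reachable from $s$ along arcs with $c_a>0$ meets $W$.

Let $q\ge1$, and scale so that the smallest demand in $I$ is 1. All demands and loads are then integers. Rounding $c$ up preserves (6) and does not change which paths are $c$-free, so we may assume that $c$ is integral.

We first construct an integral vector $f$ with $0\le f\le c$ and

$$f(\delta^{\rm out}(X))-f(\delta^{\rm in}(X))\ge d_I(V\setminus X)+1\qquad\text{whenever }s\in X\subseteq V\setminus W. \tag{7}$$

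Give the arcs of $D$ the capacities $c$, and add a sink $t^*$ and the following arcs:

- an arc $(t_i,t^*)$ of capacity $d_i$ for each $i\in I$;
- one arc of capacity 1 from some node of $W$ to $t^*$;
- arcs of infinite capacity from every node of $W$ to every other node of $V\setminus\{s\}$.

Consider an $s$-$t^*$-cut of finite capacity with source side $X$. If $X$ meets $W$, then $X=V$ and the capacity is $d_I(V)+1$. Otherwise the capacity is $c(\delta^{\rm out}(X))+d_I(X)$, which is at least $d_I(V)+1$ by (6). By the max-flow min-cut theorem [5], there is an integral flow of value $d_I(V)+1$. Let $f$ be its restriction to $A$. For $X$ as in (7), the new arcs leaving $X$ carry at most $d_I(X)$ units. This proves (7).

Write $y=y^1+y'$, where $y^1$ is the load of the commodities of demand 1 and $y'$ is the load of the set $I'$ of remaining commodities. Call an arc *overfull* if $y^1_a>f_a$. The potential

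$$\Phi:=\sum_{a\in A}\max\{0,\,y^1_a-f_a\}$$

is an integer between 0 and $k(n-1)\le kn-1$.

We proceed in rounds. At the start of a round, let $W'$ consist of $W$ and the heads of all overfull arcs, and put $c'_a:=\max\{0,f_a-y^1_a\}$. Notice that $s\notin W'$. If $s\in X\subseteq V\setminus W'$, then no overfull arc enters $X$. The net flow of $y^1$ out of $X$ is $d_{I\setminus I'}(V\setminus X)$, so (7) yields

$$c'(\delta^{\rm out}(X))\ \ge\ (f-y^1)(\delta^{\rm out}(X))-(f-y^1)(\delta^{\rm in}(X))\ \ge\ d_{I'}(V\setminus X)+1.$$

Hence the induction hypothesis applies to $I'$, $c'$, and $W'$. Since $y'_a<c'_a$ implies $y_a<f_a\le c_a$, every $c'$-step for $I'$ is a $c$-step for $I$. After at most $(kn)^{q-1}-1$ such steps, there is a path $Q$ from $s$ to some $w\in W'$ with $y_a<f_a$ for all $a\in Q$.

If $w\in W$, we are done. Otherwise, some overfull arc $a^*$ enters $w$, and $a^*\notin Q$. We end the round by rerouting a commodity of demand 1 that uses $a^*$ along $Q$. This is a $c$-step. It decreases $y^1_{a^*}$ by one, and by integrality no arc of $Q$ is overfull afterwards. So $\Phi$ decreases.

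There are thus at most $kn$ rounds. Each has at most $(kn)^{q-1}$ steps, and the last one has at most $(kn)^{q-1}-1$. □

*Proof of Theorem 3* Scale the smallest demand to 1, let $I$ contain all commodities, and put $c_a:=\lfloor x_a\rfloor+1$. Loads are integral, so $y_a<c_a$ if and only if $y_a\le x_a$. The $c$-steps are therefore exactly the UBP steps.

For $i=1,\dots,k$, apply Lemma 3 with $W=\{t_i\}$, and then reroute commodity $i$ along the resulting $s$-$t_i$-path. Condition (6) holds because each set $X$ in question has an outgoing arc, whence

$$c(\delta^{\rm out}(X))>x(\delta^{\rm out}(X))\ge d(V\setminus X).$$

In total we perform at most $k(kn)^q$ steps.

Property (1) now follows as in [11]. Every commodity has been rerouted completely at least once, so every arc $a$ that is used in the end lay on the path $Q$ of some step. After the last such step we have $y_a\le x_a+d_{\max}$, and $y_a$ does not increase later.

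The recursion makes $O(k(kn)^q)$ calls, each of which needs at most one maximum flow computation. For fixed $q$, the running time is polynomial. □

### 3.2 The exponent must grow with the number of demand values

We prove Theorem 4 for both kinds of steps at once. The *tested path* of a step is $Q$ in the UBP case and $P_i|_{[s,v]}$ in the LBP case. An arc is *open* if it passes the respective test. Put

$$\ell:=q-1,\qquad \beta:=2p(p+1)+1,\qquad \lambda_j:=\beta^{\ell+1-j}\quad\text{for }j=1,\dots,\ell+1.$$

**The digraph.** We start with a tree rooted at $s$ that has $\ell$ levels. Level $j$ has the nodes $v_j^0,\dots,v_j^p$. The parent of $v_j^i$ is $v_{j-1}^0$ if $i$ is even and $v_{j-1}^p$ if $i$ is odd, where $v_0^0:=v_0^p:=s$. The arc entering $v_j^i$ is called *slot $i$* of level $j$.

Level $j$ also has $p$ commodities of demand $\lambda_j$. The destination of the $i$-th one is a new node with incoming arcs from $v_j^{i-1}$ and $v_j^i$. This commodity thus uses either slot $i-1$ or slot $i$.

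Finally, add a node $w$ with the incoming arcs $(s,w)$ and $(v_\ell^p,w)$. It is the destination of a commodity of demand 1, called the *probe*. Attach a ladder with source $w$ for two more commodities, both of demand $\lambda_1=d_{\max}$. Altogether there are $k=p\ell+3$ commodities and $(2p+1)\ell+8\le3k$ nodes.

**The flows.** Each level has $p+1$ *configurations* $\pi=0,\dots,p$.

- In the UBP case, the commodities $i\le\pi$ use slot $i-1$, and the commodities $i>\pi$ use slot $i$.
- In the LBP case, the commodities $i\le\pi$ use slot $i$, and the commodities $i>\pi$ use slot $i-1$.

The flow $x$ routes the commodities of each level as the average of the $p+1$ configurations. It splits the probe evenly between its two paths. It sends the two ladder commodities through $(s,w)$, with a quarter of each continuing on the upper rail.

In the initial unsplittable flow $y$, all levels are in configuration 0, and both ladder commodities use $(s,w)$ and the upper rail. Then $e_2=\frac32d_{\max}$ in the ladder, so (1) and (2) are violated there. The probe uses $(s,w)$ in the UBP case and avoids this arc in the LBP case. In both cases $(s,w)$ is not open.

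Fix a successful sequence. It must change the flow in the ladder, so some tested path contains $w$. Let step $T+1$ be the first step for which this happens. Up to time $T$, the probe and the ladder commodities keep their paths, and $(s,w)$ is not open. Call a tree node *accessible* if all arcs on its path from $s$ are open. Then $v_\ell^p$ is accessible at time $T$.

**Lemma 4** *Up to time $T$, each level $j$ is in some configuration $\pi$, and no slot of level $j$ other than slot $\pi$ is open. A step that changes the configuration of level $j$ changes $\pi$ by one, and $v_j^\pi$ is accessible just before that step.*

*Proof* Suppose that level $j$ is in configuration $\pi$. Apart from its own commodities, only later levels and the probe use its slots, in $x$ as well as in $y$. Their total demand is at most

$$p\sum_{i=j+1}^{\ell+1}\lambda_i\ \le\ 2p\lambda_{j+1}\ <\ \frac{\lambda_j}{p+1}. \tag{8}$$

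In the UBP case, slot $\pi$ carries no commodity of level $j$, and every other slot carries one. By averaging and (8), each slot $a$ has

$$x_a<\frac{p\lambda_j}{p+1}+\frac{\lambda_j}{p+1}=\lambda_j.$$

So only slot $\pi$ can be open. A commodity of level $j$ can only move into this slot. It is then commodity $\pi$ or $\pi+1$, and the new configuration is $\pi-1$ or $\pi+1$, respectively.

In the LBP case, put $r_0:=r_p:=0$ and $r_i:=1$ for $0<i<p$. Slot $i\ne\pi$ carries $r_i$ commodities of level $j$, and slot $\pi$ carries $r_\pi+1$. If $a$ is slot $i\ne\pi$, then (8) and averaging give

$$y_a<r_i\lambda_j+\frac{\lambda_j}{p+1}\le x_a.$$

Again only slot $\pi$ can be open. A commodity of level $j$ can only move out of this slot, and the new configuration is $\pi-1$ or $\pi+1$.

In both cases the tested path contains slot $\pi$, so $v_j^\pi$ is accessible. The lemma follows by induction over time. □

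*Proof of Theorem 4* An *alternation of length $r$* at level $j$ is a sequence of times $\tau_0<\dots<\tau_r\le T$ at which $v_j^0$ and $v_j^p$ are accessible in turn. Level $\ell$ has an alternation of length 1. Indeed, $v_\ell^p$ is accessible at time $T$, so level $\ell$ has left configuration 0 earlier, and $v_\ell^0$ was accessible just before it did so.

Consider two consecutive times $\tau<\tau'$ of an alternation at level $j$. By Lemma 4, the configuration moves in unit steps from 0 to $p$, or from $p$ to 0, between these times. For each $0<i<p$, insert the last time before $\tau'$ at which the configuration is $i$. Node $v_j^i$ is accessible at that time, and the inserted times occur in monotone order of $i$.

An alternation of length $r$ thus yields $pr+1$ distinct times, at each of which some node $v_j^i$ is accessible, and the parity of $i$ alternates along them. The parent of an accessible node is accessible. For $j\ge2$, these times therefore form an alternation of length $pr$ at level $j-1$.

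Hence level 1 has an alternation of length $p^{\ell-1}$. Refining it once more gives $p^\ell+1$ distinct times in $\{0,\dots,T\}$. Thus $T\ge p^\ell=p^{q-1}$. □

For $p=2$, the demands are powers of 13 with $O(k)$ bits, and $2^{(k-3)/2}$ steps are needed. So divisibility alone rescues neither conjecture.

## 4 Arc-wise lower bounds for equal demands

An LBP step needs a surplus along the path of one particular commodity. For equal demands, such a surplus can be handed from one commodity to another in a single step.

*Proof of Theorem 5* Scale all demands to 1 and put $l_a:=\max\{0,\lceil x_a\rceil-1\}$. Call an arc *heavy* if $y_a>l_a$, and *deficient* if $y_a<l_a$. An arc is heavy if and only if $y_a\ge x_a$ and $y_a>0$. Replacing an initial segment that consists of heavy arcs is thus an LBP step, and it does not increase any term of

$$\Psi:=\sum_{a\in A}\max\{0,\,l_a-y_a\}\ \le\ \sum_{a\in A}x_a\ \le\ kn.$$

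If $\Psi=0$, then (2) holds. It therefore suffices to show that a positive $\Psi$ can be decreased within $n$ steps.

Let $y^0$ be the current unsplittable flow, and let $a^*$ be a deficient arc. Form an auxiliary digraph with a forward copy of every heavy arc and a backward copy of every arc. We claim that the set $X$ of nodes reachable from $s$ in this digraph is all of $V$. No arc of $D$ enters $X$. If $X\ne V$, then $V\setminus X$ contains a destination, and

$$y^0(\delta^{\rm out}(X))=x(\delta^{\rm out}(X))=d(V\setminus X)>0.$$

Some arc leaving $X$ is then heavy, a contradiction.

Let $s=w_0,\dots,w_r$ be a simple path in the auxiliary digraph that ends at the head of $a^*$. We walk along it and stop as soon as $\Psi$ decreases. At node $w_j$ we maintain a commodity $i$ whose path has an initial segment $P$ ending in $w_j$, with the following properties.

(P1) All arcs of $P$ are heavy.

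(P2) With $\chi^P$ denoting the incidence vector of $P$, the vector $y-\chi^P$ agrees with $y^0$ on all arcs that the walk has not yet traversed.

At $w_0$, take any commodity and the empty path. Rerouting $i$ along any $s$-$w_j$-path $Q$ is an LBP step by (P1), and the new vector $y-\chi^Q$ equals the old vector $y-\chi^P$. If $Q$ contains a deficient arc, then this arc is not in $P$, and $\Psi$ decreases. Otherwise, all arcs of $Q$ are heavy after the step. It remains to choose $Q$.

Suppose that the walk continues forward along $a=(w_j,w_{j+1})$. Since $a\notin P$, Property (P2) shows that $a$ is still heavy, so some commodity $i'$ uses it. Choose $Q:=P_{i'}|_{[s,w_j]}$, and continue with commodity $i'$ and the segment consisting of $Q$ and $a$.

Suppose instead that the walk continues backward along $a=(w_{j+1},w_j)$. Choose a path $Q$ that ends with $a$, and continue with commodity $i$ and the segment $Q\setminus\{a\}$.

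In both cases (P1) and (P2) are preserved unless $\Psi$ has decreased. At $w_r$, choose a path $Q$ that ends with $a^*$. This decreases $\Psi$ after at most $r+1\le n$ steps. □

## 5 Conclusion

No rule for selecting UBP or LBP steps makes the procedures of [11] polynomial, even on ladders with demands 2 and 3. This is a statement about these steps only. It implies no computational hardness, since flows satisfying (1), and flows satisfying (2), can be found efficiently by other means [3,4]. Nor does it bear on the best possible two-sided error.

Two cases with few demand values remain open. We do not know whether Theorem 3 has an analogue for LBP steps when $q\ge2$. Moreover, a pair of demands such as 2 and 5, which is not divisible and has ratio greater than 2, is covered by neither Theorem 2 nor Theorem 3.

The gates in Sect. 2 work because the test $y_a\le x_a$ ignores the demand of the commodity being moved. A natural replacement for the UBP conjecture would allow every rerouting after which all arcs that gain flow satisfy $y_a\le x_a+d_{\max}$. Our lower bounds do not apply to this larger class of steps, and we leave open whether polynomially many of them always suffice.
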